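\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\Z{{\mathbb{Z}}}
\def\cD{{\mathcal{D}}}
\def\zero{{\mathbf{0}}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Number of Channels of Two-Layer Translation Restorers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A translation restorer is an equivariant network whose largest output tells how far an image of a dataset has been shifted.
Wang, Yu and Gao built a two-layer restorer with $S$ channels for every aperiodic dataset of $S$ binary images, and treated integer pixels by adding two layers per bit.
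We determine the number of channels that two-layer ReLU restorers need in the worst case, up to factors depending only on the spatial dimension. Filters are circular, of full size, and have arbitrary real weights.
For integer-valued aperiodic datasets the answer is $\Theta(\lceil S/\mu\rceil)$, where $\mu$ is the sum of the prime-power factors of the side lengths.
For real-valued aperiodic datasets it is $\Theta(S)$.
Both results follow from one bound: $O(\lceil S/m\rceil)$ channels suffice if every image has at least $m$ nonzero Fourier coefficients, and this is sharp for every value of $m$ that occurs.
No general position or separation is assumed. The main tool is a new colored theorem of Sylvester--Gallai type.
The hard integer datasets have $O(\log(SN))$ bits per pixel, where $N$ is the number of pixels.
For binary datasets we prove the matching bound for one-dimensional signals of prime-power length, with $S$ polynomial in $N$.
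\end{abstract}

\section{Introduction}\label{sec:intro}

A convolutional classifier can change its answer when its input moves by a few pixels~\cite{azulay}.
Wang, Yu and Gao~\cite{wyg} proposed a remedy that leaves the classifier untouched.
They train a strictly equivariant network whose output peaks at the origin on every image of the dataset.
When an image is shifted, the peak moves with it, so the shift can be read off and undone.

Their existence theorem covers every aperiodic dataset of $S$ images with pixel values in $\{0,\dots,2^{Q+1}-1\}$.
It gives a network with $2Q+4$ layers and $\max(S,Q+1)$ channels~\cite[Theorem 4.5]{wyg}.
The first $2Q+2$ layers extract bits.
The last two restore the resulting binary images, using one channel for each image~\cite[Lemma 4.4]{wyg}.

We ask how many images one channel of such a two-layer restorer can serve.
A first count suggests that the answer is a constant.
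For grayscale images with $N$ pixels, a channel has about $2N$ weights, and an image imposes $N-1$ inequalities.
Moreover, the $SN$ translates of the images may satisfy many linear relations, so the usual constructions for points in general position do not apply.

In this paper, we show that the answer is governed by the \emph{rank} of the images, that is, by the number of their nonzero Fourier coefficients.
Two layers and $O(\lceil S/m\rceil)$ channels restore every aperiodic dataset whose images have rank at least $m$, and this cannot be improved.
For images of full rank, the width of the hidden layer drops from $SN$ to $O(S+N)$, whatever the bit depth.
An integer image without periods cannot have a small rank, for an arithmetic reason.
As a result, the optimal number of channels for integer datasets depends on how the side lengths factor.
Table~\ref{tab:results} lists the outcomes.

\begin{table}[htb]
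\centering
\caption{Worst-case number of channels of a two-layer restorer for an aperiodic dataset of $S$ images with $N$ pixels. The spatial dimension is fixed. The first five rows hold for all $S\ge1$.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
Images & Grid & Channels\\
\midrule
real & any & $\Theta(S)$\\
real, of full rank & any & $\Theta(\lceil S/N\rceil)$\\
integer & any & $\Theta(\lceil S/\mu\rceil)$\\
integer & $n\times n$, $n$ a prime power & $\Theta(\lceil S/\sqrt N\rceil)$\\
integer & length $N$, a prime power & $\Theta(\lceil S/N\rceil)$\\
binary, $S\le N^{O(1)}$ & length $N$, a prime power & $\Theta(\lceil S/N\rceil)$\\
\bottomrule
\end{tabular}
\end{table}

In Section~\ref{sec:equi}, we fix the architecture and bound the rank of integer images, see Lemma~\ref{lem:rank}.
In Section~\ref{sec:restorer}, we construct the restorer, see Theorem~\ref{thm:upper}, and give datasets on which it is optimal, see Theorem~\ref{thm:lower}.
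The construction selects one translate from each of many images so that their successive spans avoid the images not yet selected, see Lemma~\ref{lem:flag}.
In Section~\ref{sec:optimal}, we derive Table~\ref{tab:results} and a corresponding result for invariant networks.
The longer proofs are in the appendices.

\section{Related works}\label{sec:related}

Restorers are a form of learned canonicalization~\cite{kaba}.
Continuous canonicalization of all inputs is impossible for several common group actions~\cite{dym}. Here only the translates of a finite dataset have to be treated.
Two-layer equivariant networks are universal~\cite{yarotsky}, and so are deep ones with two channels~\cite{lls}.
These results do not bound the size of a restorer in terms of $S$.
To our knowledge, the $S$ channels of~\cite{wyg} were the best bound for two-layer restorers, and no lower bound was known.

For fully connected two-layer networks, $O(\lceil n/D\rceil)$ neurons fit $n$ points in general position in $\R^D$.
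This is due to Baum~\cite{baum} for threshold units and to Bubeck, Eldan, Lee and Mikulincer~\cite{belm} for ReLU units.
We borrow their ideas of treating a batch of points inside a hyperplane and of differentiating a ReLU unit.
The standard passage to convolutional networks spends one channel per neuron~\cite{pv}.
Applied to the $SN$ translates of grayscale images, it gives order $S$ channels even under general position.
Deep networks can memorize separated points with far fewer parameters~\cite{vys,yang}.

For invariant classifiers, Farrell et al.~\cite{farrell} computed the capacity of a linear readout from fixed equivariant features. For convolutional features in general position it is about two images per channel.
Dirksen, Finke and Geuchen~\cite{dfg} gave upper bounds for interpolating threshold networks with two convolutional layers, in terms of the separation and the covering numbers of the classes.
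Our bounds involve no metric quantity and come with matching lower bounds.

On the geometric side, a set of pairwise non-parallel real vectors that is finite and has rank $2k-1$ contains $k$ independent vectors whose span contains no other member~\cite{hansen,be}.
Robust and complex versions are given in~\cite{dsw,gk}.
These theorems do not say where the $k$ vectors lie, while we need them to come from different images and, in the last batch, from all remaining images.
Our proof uses the radial isotropic position of Barthe~\cite{barthe} and Forster~\cite{forster}.
The idea that short linear dependencies force correlations in this position is due to Dvir, Saraf and Wigderson~\cite{dswlcc}; see also~\cite{kl}.
We combine it with a scalar form of the barrier argument of Batson, Spielman and Srivastava~\cite{bss}.

\section{Equivariant neural networks}\label{sec:equi}

\subsection{Images and translations}

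Let $\Gamma=\Z_{n_1}\times\cdots\times\Z_{n_d}$ be the pixel grid, where all $n_j\ge2$, and let $N=|\Gamma|$.
An \emph{image} with $P$ input channels is a map $X:\Gamma\to\R^P$, viewed as a vector in $\R^{P\times N}$.
For $M\in\Gamma$, its translate is given by $T^M(X)[I]=X[I-M]$.

\begin{definition}[Aperiodic dataset]
A dataset $\cD=\{X_1,\dots,X_S\}$ is \emph{aperiodic} if the $SN$ translates $T^M(X_s)$ are distinct.
An image $X$ is aperiodic if $\{X\}$ is.
\end{definition}

The definition in~\cite{wyg} also excludes coincidences under shifts of the input channels.
Our upper bounds do not need this, and the hard datasets used in Theorems~\ref{thm:binary}, \ref{thm:integer} and~\ref{thm:real} satisfy it.

\subsection{The rank of an image}

\begin{definition}[Rank]
The \emph{rank} of an image $X$ is $\rk(X)=\dim\spn\{T^M(X):M\in\Gamma\}$.
\end{definition}

For a character $\chi$ of $\Gamma$, let $\widehat X(\chi)=\sum_I\overline{\chi(I)}X[I]\in\C^P$.
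The complex span of the translates is spanned by the vectors $\sum_M\chi(M)T^M(X)$, which equal $I\mapsto\chi(I)\widehat X(\chi)$.
The nonzero ones among them are independent.
Hence $\rk(X)$ is the number of characters with $\widehat X(\chi)\ne0$.

Write $\Gamma\cong\Z_{\nu_1}\times\cdots\times\Z_{\nu_r}$ with prime powers $\nu_j>1$, and put
\[
\mu=\mu(\Gamma)=\nu_1+\cdots+\nu_r.
\]
For example, $\mu=1024$ for signals of length $1024$, $\mu=64$ for $32\times32$ images, and $\mu=20$ for $30\times30$ images.
The next lemma is a form of the classical crystallographic restriction~\cite{hiller}.
A proof is included in Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:rank}
Every aperiodic integer image has rank at least $\mu/3$.
There is an aperiodic image with one input channel, integer values between $0$ and $\log_2N$, and rank at most $\mu$.
\end{lemma}

\subsection{Two-layer networks}

We use the architecture of~\cite[Equation (2)]{wyg} with two layers and $\sigma(t)=\max(t,0)$.
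A network with $K$ hidden channels is a map $F=\sigma\circ\widetilde F:\R^{P\times N}\to\R^N$, where
\begin{equation}\label{equ:network}
\widetilde F(X)[I]=\beta+\sum_{k=1}^K\sum_{M\in\Gamma}v_k[I-M]\;\sigma\big(T^M(w_k)\cdot X+b_k\big).
\end{equation}
Here $w_k\in\R^{P\times N}$ and $v_k\in\R^N$ generate the circular filters, and $b_k,\beta\in\R$ are the biases.
The hidden layer has width $KN$.
Both $F$ and $\widetilde F$ commute with translations.

\begin{definition}[Restorer]
The network $F$ is a \emph{restorer} for $\cD$ if $F(X)[\zero]>F(X)[I]$ for all $X\in\cD$ and all $I\ne\zero$.
\end{definition}

The inequality has to be strict for the shift to be recoverable, and the construction in~\cite{wyg} achieves this.
Since $\sigma$ is monotone, a restorer satisfies the same strict inequalities for $\widetilde F$.

\section{Translation restorer}\label{sec:restorer}

\subsection{Method}\label{subsec:method}

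We replace the $N-1$ inequalities of an image by $d$ complex equations.
To do so, we let the second layer pass only the lowest nonzero frequency along each axis.
This frequency is also used to carry position in~\cite{wenjacot}.

Call $f(X)=\sum_{k=1}^Ka_k\,\sigma(w_k\cdot X+b_k)$ a \emph{sum of $K$ units}, where the $a_k$ are complex and $w_k,b_k$ are real.
For a character $\chi$ and an image $X_s\in\cD$, put
\[
A_s(f)=\sum_{M\in\Gamma}\overline{\chi(M)}\,f\big(T^{-M}(X_s)\big).
\]
Take these $w_k,b_k$ in Equation~\eqref{equ:network}, together with $v_k[I]=\re(a_k\chi(I))$.
Since $T^M(w)\cdot X=w\cdot T^{-M}(X)$, we get
\begin{equation}\label{equ:wave}
\widetilde F(X_s)[I]=\beta+\re\big(\chi(I)A_s(f)\big).
\end{equation}
If $A_s(f)=1$ for all $s$, every image produces the same cosine wave, with a crest through the origin.
The sum of $d$ such waves, one for each axis, peaks only at the origin.
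It remains to solve these $S$ equations with much fewer than $S$ units.

\subsection{Existence of a narrow restorer}

We solve the equations in batches.
The translates of one image form a color class, and a batch is described by the following object.

\begin{definition}[Transversal flag]\label{def:flag}
A \emph{configuration} consists of disjoint classes $O_1,\dots,O_k$, each of $N$ nonzero vectors in a real vector space, such that no two of the $kN$ vectors are parallel.
A \emph{transversal flag} of length $b$ is a sequence $x_1,\dots,x_b$ of vectors from distinct classes with the following property.
For each $t$, every vector of the configuration in $E_t=\spn(x_1,\dots,x_t)$ either equals $x_t$ or belongs to the class of one of $x_1,\dots,x_{t-1}$.
\end{definition}

The following lemma is the main step.
It assumes nothing about linear relations between different classes.
When the classes are few, it gives a flag that visits all of them.
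The proof is in Appendix~\ref{app:flag}.

\begin{lemma}\label{lem:flag}
Suppose that each of the $k$ classes of a configuration is a union of $q$ linearly independent sets.
Then there is a transversal flag of length at least $\min\{k,\,N/(2340q)\}$.
\end{lemma}

Six units solve all the equations belonging to one flag, without affecting the classes that the flag does not visit.
This leads to the next lemma, proved in Appendix~\ref{app:interp}.

\begin{lemma}\label{lem:interp}
Let $\cD=\{X_1,\dots,X_S\}$ be aperiodic, let $m=\min_s\rk(X_s)$, and let $\chi$ be a character.
For all $y_1,\dots,y_S\in\C$, there is a sum $f$ of at most $6\min\{S,\lceil4680S/m\rceil\}$ units such that $A_s(f)=y_s$ for every $s$.
\end{lemma}

Apply the lemma with $y_s=1$ to each of the characters $\chi_j(I)=\exp(2\pi\sqrt{-1}\,i_j/n_j)$, where $I=(i_1,\dots,i_d)$.
Place the $d$ groups of channels side by side and take $\beta=d$.
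By Equation~\eqref{equ:wave},
\[
F(X_s)[I]=d+\sum_{j=1}^d\cos(2\pi i_j/n_j)\qquad\text{for every }s.
\]
The only maximum is at $I=\zero$, which proves our upper bound.

\begin{theorem}\label{thm:upper}
Every aperiodic dataset of $S$ real images, each of rank at least $m$, has a two-layer restorer with at most
\[
6d\,\min\{S,\lceil4680\,S/m\rceil\}
\]
channels.
\end{theorem}

\subsection{Lower bounds}

The number of weights in a channel does not depend on $m$, so counting weights cannot show that Theorem~\ref{thm:upper} is sharp when $m\ll N$.
Instead we take a single picture at many brightness levels and let its correct position alternate.
Alternating labels on a line are a classical source of lower bounds~\cite{sontag}.
The new difficulty is that one channel has $N$ neurons, and so up to $N$ breakpoints on this line.
We show that, for suitable brightness levels, it can place only $O(m)$ of them where they are needed.
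The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $Y$ be any aperiodic image, let $m=\rk(Y)$, and let $S\ge1$.
There is an aperiodic dataset of $S$ images of the form $t\,T^M(Y)$, with integers $1\le t\le3S^2N^2+2$, for which every two-layer restorer has at least $\lceil S/(25m)\rceil$ channels.
\end{theorem}

These images are not binary.
For binary images, a standard count of sign patterns gives the following bound, proved in Appendix~\ref{app:binary}.

\begin{theorem}\label{thm:binary}
Let $N\ge64$ and $1\le S\le2^N/(4N)$.
There is an aperiodic dataset of $S$ binary images with one input channel, each of rank at least $N/4$, for which every two-layer restorer has at least
\[
\frac{S}{13N}\cdot\frac{\log N}{\log(SN)}
\]
channels.
\end{theorem}

\section{The optimal number of channels}\label{sec:optimal}

Fix the grid and the number $P$ of input channels.
Let $K_\Z(S)$ be the least $K$ such that every aperiodic dataset of $S$ integer images has a two-layer restorer with $K$ channels.
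Define $K_\R(S)$ in the same way for real images.
An example with one input channel is extended to $P$ input channels by zeros.

\paragraph{Integer images.}
Insert the first part of Lemma~\ref{lem:rank} into Theorem~\ref{thm:upper}, and the second part into Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:integer}
For every grid and all $P,S\ge1$,
\[
\Big\lceil\frac{S}{25\mu}\Big\rceil\le K_\Z(S)\le6d\,\Big\lceil\frac{14040\,S}{\mu}\Big\rceil .
\]
The lower bound holds already for pixel values between $0$ and $4S^2N^3$.
\end{theorem}

Thus the depth $2Q+4$ in~\cite[Theorem 4.5]{wyg} can be replaced by $2$, and at the same time the number of channels by $O(d\lceil S/\mu\rceil)$.
The depth cannot be lowered further.
For one layer, the order of the outputs before the activation is the same on $Y$ and on $2Y$, so $\{Y,2T^M(Y)\}$ cannot be restored when $M\ne\zero$.

\paragraph{Real images.}
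The image $Y[I]=\sum_j\cos(2\pi i_j/n_j)$ has a unique maximum, so it is aperiodic. Its rank is at most $2d$.
Theorems~\ref{thm:upper} and~\ref{thm:lower} now give the following.

\begin{theorem}\label{thm:real}
For every grid and all $P,S\ge1$, we have $S/(50d)\le K_\R(S)\le6dS$.
\end{theorem}

So one channel per image is the right order for real data.
Rounding to a fine enough precision preserves aperiodicity and makes the dataset a multiple of an integer one, after which $O(d\lceil S/\mu\rceil)$ channels suffice.
For real images of full rank $N$, the order is $\lceil S/N\rceil$; for the lower bound, let $Y$ have a single nonzero pixel.

\paragraph{Binary images.}
If $S\le N^C$, then $\log N/\log(SN)\ge1/(C+1)$.
If $d=1$ and $N$ is a prime power, then $\mu=N$.
Theorem~\ref{thm:binary} therefore matches the upper bounds in two cases.

\begin{corollary}
Fix $C$ and $d$, let $N$ be large, and let $S\le N^C$.
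The worst-case number of channels of a two-layer restorer is $\Theta(\lceil S/N\rceil)$ for aperiodic binary datasets whose images have rank at least $N/4$.
If $d=1$ and $N$ is a prime power, the same holds for all aperiodic binary datasets.
\end{corollary}

\paragraph{Invariant networks.}
If all $v_k$ are constant, Equation~\eqref{equ:network} describes a convolutional layer followed by global average pooling and an affine readout.
Lemma~\ref{lem:interp} with $\chi=1$ gives the upper bound below.
The lower bound is proved at the end of Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:invariant}
Such a network with $6\lceil4680S/m\rceil$ channels can fit arbitrary real labels on any aperiodic dataset of $S$ images of rank at least $m$.
For every aperiodic image of rank $m$, the dataset of Theorem~\ref{thm:lower} with $S\ge3$ has labels that require $\lceil S/(25m)\rceil$ channels.
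\end{corollary}

\section{Conclusion}

In fixed spatial dimension, one channel of a two-layer restorer serves, in the worst case, a number of images proportional to their rank.
This number is of order $\mu$ for integer images and bounded for real images.
The results have three limitations.
The constants are large and were not optimized, so the gain in channels over~\cite{wyg} is asymptotic.
The construction uses filters of full size and does not control the weights, so it says nothing about noise or unseen images.
Finally, for binary datasets of polynomial size on grids with $\mu\ll N$, including square grids, we only place the worst case between the orders $\lceil S/N\rceil$ and $\lceil S/\mu\rceil$.

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

Let $X$ be an aperiodic integer image and let $\Omega=\{\chi:\widehat X(\chi)\ne0\}$.
For $a$ coprime to $N$, the automorphism $\zeta\mapsto\zeta^a$ of the $N$-th cyclotomic field sends $\widehat X(\chi)$ to $\widehat X(\chi^a)$.
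So with a character $\chi$ of order $c$, the set $\Omega$ contains all $\varphi(c)$ generators of the cyclic group $\langle\chi\rangle$, where $\varphi$ is Euler's function.
Pick one character $\chi_i$, of order $c_i$, from each of these sets of generators. Then
\[
\rk(X)=|\Omega|=\sum_i\varphi(c_i).
\]

If $\chi_i(M)=1$ for all $i$, then $T^M(X)=X$ and hence $M=\zero$.
Thus $\Gamma$ embeds in $\prod_i\Z_{c_i}$.
The function $\mu$ is additive over direct products.
It is monotone under passing to subgroups, because the $j$-th largest cyclic factor of a subgroup of an abelian $p$-group is at most the $j$-th largest cyclic factor of the group.
Therefore $\mu(\Gamma)\le\sum_i\mu(\Z_{c_i})$.

It remains to check $\mu(\Z_c)\le3\varphi(c)$, which is clear for $c\le2$.
Let $c>2$, and let $\nu$ run over the prime-power factors of $c$.
The numbers $\varphi(\nu)$ have product $\varphi(c)\ge2$, and at most one of them equals $1$.
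So their sum is at most $\varphi(c)+1\le\frac32\varphi(c)$.
Since $\nu\le2\varphi(\nu)$, the claim follows.

For the second statement, let $\pi_j:\Gamma\to\Z_{\nu_j}$, $j=1,\dots,r$, be the projections, and put $Y[I]=|\{j:\pi_j(I)=0\}|$.
The maximum $r\le\log_2N$ is attained only at $\zero$, so $Y$ is aperiodic.
Every translate of $Y$ has the form $\sum_jg_j\circ\pi_j$. These functions form a space of dimension at most $\sum_j\nu_j=\mu$.
\qed

\section{Proof of Lemma~\ref{lem:flag}}\label{app:flag}

We need three lemmas.
The first is a version of the theorem of Barthe and Forster~\cite{barthe,forster}, with its standard proof.

\begin{lemma}\label{lem:forster}
Let $U$ be a finite set of vectors spanning $\R^D$.
Suppose that a random linearly independent subset of $U$ contains each $x\in U$ with probability $\lambda_x>0$.
For every $\varepsilon>0$, there is an inner product on $\R^D$ such that
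\[
\sum_{x\in U}\lambda_x\frac{\langle x,u\rangle^2}{\|x\|^2}\le(1+\varepsilon)\|u\|^2\qquad\text{for all }u.
\]
\end{lemma}

\begin{proof}
Extending the random set to a basis $B\subseteq U$ can only increase the $\lambda_x$, so assume that it is a basis.
For $\tau\in\R^U$, let
\[
\Sigma(\tau)=\sum_xe^{\tau_x}xx^{\top},\qquad\phi(\tau)=\log\det\Sigma(\tau)-\sum_x\lambda_x\tau_x.
\]
By the Cauchy--Binet formula, $\log\det\Sigma(\tau)\ge\log(\det B)^2+\sum_{x\in B}\tau_x$ for every basis $B$.
Taking expectations shows that $\phi$ is bounded below.
Hence its gradient takes arbitrarily small values, as one sees by minimizing $\phi(\tau)+\eta\sqrt{1+|\tau|^2}$ for small $\eta>0$.

We have $\partial\phi/\partial\tau_x=e^{\tau_x}x^\top\Sigma^{-1}x-\lambda_x$.
So we can choose $\tau$ with $\lambda_x\le(1+\varepsilon)e^{\tau_x}x^\top\Sigma^{-1}x$ for all $x$.
Put $\langle u,u'\rangle=u^\top\Sigma^{-1}u'$.
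Then $\lambda_x/\|x\|^2\le(1+\varepsilon)e^{\tau_x}$ and $\sum_xe^{\tau_x}\langle x,u\rangle^2=\|u\|^2$.
\end{proof}

A \emph{plane} means a two-dimensional linear subspace.
For a nonzero vector $x$ and a set $B$ such that the vectors of $B\cup\{x\}$ are pairwise non-parallel, put
\[
e(x,B)=\sum_{\text{planes }\Pi\ni x}\max\big\{|(B\setminus\{x\})\cap\Pi|-1,\;0\big\}.
\]
This is the number of directions that $B\setminus\{x\}$ loses when we pass to the quotient by $x$.

\begin{lemma}\label{lem:collisions}
Let $U$ be a finite set of pairwise non-parallel nonzero real vectors, and let $B\subseteq U$.
Suppose that $U$ is a union of $p$ independent sets, that $B$ is a union of $r$ independent sets, and that $|U|\le p\kappa$ and $|B|\le r\kappa$.
Then
\[
\sum_{x\in U}e(x,B)\le32\,pr\kappa .
\]
\end{lemma}

\begin{proof}
We may take both unions to be disjoint, allowing empty parts.
Choose one of the two partitions by a fair coin, and then a uniformly random part.
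Each $x\in U$ is chosen with probability at least $1/(2p)$, and each $x\in B$ with probability at least $1/(2r)$.
Take the inner product of Lemma~\ref{lem:forster} on $\spn U$, with $\varepsilon<1/(8\max\{p,r\})$.

Call two distinct vectors $x,y$ \emph{close} if $|\langle x,y\rangle|\ge\frac12\|x\|\|y\|$.
By Lemma~\ref{lem:forster}, each vector is close to at most $8p$ members of $U$ and to at most $8r$ members of $B$.
Among any three vectors in a plane, two are close, since two of the three lines meet at an angle of at most $60^\circ$.
Averaging over triples shows that, among $a\ge3$ vectors in a plane, at least $a(a-1)/3$ ordered pairs are close.

For a plane $\Pi$, let $a_\Pi=|U\cap\Pi|$ and $b_\Pi=|B\cap\Pi|$.
The plane contributes to $\sum_xe(x,B)$ only if $a_\Pi\ge3$ and $b_\Pi\ge2$.
We split these planes into two types, and use that a pair of vectors lies in exactly one plane.

\begin{itemize}
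\item[a)] Suppose that $B\cap\Pi$ contains a close pair.
Then it contains at least $b_\Pi(b_\Pi-1)/3$ ordered close pairs, also when $b_\Pi=2$.
Since $b_\Pi\le a_\Pi$, the contribution of $\Pi$ is at most
\[
a_\Pi(b_\Pi-1)\le\sqrt{a_\Pi(a_\Pi-1)}\,\sqrt{b_\Pi(b_\Pi-1)}.
\]
There are at most $8p|U|$ ordered close pairs in $U$ and at most $8r|B|$ in $B$.
By the Cauchy--Schwarz inequality, these planes contribute at most
$\sqrt{24p|U|}\sqrt{24r|B|}\le24pr\kappa$.

\item[b)] Otherwise $B\cap\Pi=\{y,z\}$, where $y$ and $z$ are not close.
Each other vector of $U\cap\Pi$ contributes $1$ and is close to $y$ or to $z$.
So these planes contribute at most $8p|B|\le8pr\kappa$.\qedhere
\end{itemize}
\end{proof}

We build the flag one vector at a time.
A \emph{state} consists of a transversal flag with span $E$, the set $R$ of classes that it has not visited, and subsets $U_s\subseteq O_s$ for $s\in R$, such that
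\begin{itemize}
\item[1)] the vectors of $U=\bigcup_{s\in R}U_s$ are pairwise non-parallel modulo $E$;
\item[2)] each $U_s$ is a union of $q$ sets that are independent modulo $E$.
\end{itemize}
By Definition~\ref{def:flag}, no vector of an unvisited class lies in $E$.
The vectors of $O_s\setminus U_s$ are called \emph{discarded}, and $\ell_s=1-|U_s|/N$ is the \emph{load} of the class $s$.
The initial state has the empty flag and $U_s=O_s$.
Put
\[
\theta=65q/N .
\]

\begin{lemma}\label{lem:step}
Consider a state with $R\ne\emptyset$ and $\sum_{s\in R}\ell_s\le|R|/4$, and let $\omega_s\ge0$ for $s\in R$.
There is a state whose flag has one more vector, with a set $R'$ of unvisited classes, in which the loads have grown by amounts $\delta_s\ge0$ satisfying
\[
\sum_{s\in R'}\omega_s\delta_s\le\theta\sum_{s\in R}\omega_s .
\]
\end{lemma}

\begin{proof}
We work modulo $E$.
Number the unvisited classes $1,\dots,n$ so that $\omega_1\ge\cdots\ge\omega_n$, and put $\omega_{n+1}=0$.

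Call $x\in U$ \emph{admissible} if it is parallel to no other vector of $O_1\cup\dots\cup O_n$.
At most $nN/4$ of these vectors are discarded.
Each of them is nonzero, so by 1) it is parallel to at most one member of $U$.
Hence at least $3nN/4-nN/4=nN/2$ vectors are admissible.
If $x$ is admissible, then $x$ is the only vector of an unvisited class in $E+\R x$, so appending $x$ gives a transversal flag.

For $x\in U$, consider the following rule.
In each plane through $x$ that meets $U\setminus\{x\}$, keep one vector of $U\setminus\{x\}$ with the smallest class number, and discard the others.
Let $D_s(x)$ be the number of vectors that the rule discards from $U_s$, and let $B_j=U_1\cup\dots\cup U_j$.
If a plane meets $B_j\setminus\{x\}$, then the vector kept in it belongs to $B_j$. Therefore
\[
D_1(x)+\dots+D_j(x)=e(x,B_j).
\]
Apply Lemma~\ref{lem:collisions} with $p=nq$, $r=jq$ and $\kappa=N/q$. Summation by parts gives
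\begin{align*}
\sum_{x\in U}\sum_{s=1}^n\omega_sD_s(x)
&=\sum_{j=1}^n(\omega_j-\omega_{j+1})\sum_{x\in U}e(x,B_j)\\
&\le32\,nqN\sum_{j=1}^n(\omega_j-\omega_{j+1})\,j
=32\,nqN\sum_{s=1}^n\omega_s .
\end{align*}
So some admissible $x$ has $\sum_s\omega_sD_s(x)\le64q\sum_s\omega_s$.

Append this $x$, apply the rule, and remove the class of $x$ from $R$.
Two vectors of $U\setminus\{x\}$ become parallel modulo $E+\R x$ only if they lie in one plane through $x$, so 1) holds again.
An independent set becomes independent modulo $E+\R x$ after the removal of at most one vector.
So 2) is restored by discarding at most $q$ further vectors from each class.
Thus $N\delta_s\le D_s(x)+q$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flag}]
Note that $N/(2340q)=1/(36\theta)$.

\textbf{Many classes.}
Suppose that $k>1/(32\theta)$.
Apply Lemma~\ref{lem:step} repeatedly with all weights equal to $1$.
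After $t$ steps, $k-t$ classes are unvisited and their total load is at most $t\theta k$.
If $t\le1/(36\theta)$, then $t<k$ and $t(4\theta+1/k)\le1$, that is, $t\theta k\le(k-t)/4$.
So another step is possible, and the flag reaches a length greater than $1/(36\theta)$.

\textbf{Few classes.}
Suppose that $k\le1/(32\theta)$.
Now every class has to be visited, so we keep each single load small.
After $t$ steps, let $g_s=\frac18+4\theta t-\ell_s$ for $s\in R$.
We maintain
\begin{equation}\label{equ:barrier}
g_s>0\ \text{ for all }s\in R,\qquad\sum_{s\in R}\frac1{g_s}\le8k .
\end{equation}
This holds for $t=0$.
Suppose that it holds for some $t<k$.
Then every load is less than $\frac18+4\theta k\le\frac14$, so Lemma~\ref{lem:step} applies.
Put $h_s=g_s+4\theta$, $H_1=\sum_{s\in R}h_s^{-1}$ and $H_2=\sum_{s\in R}h_s^{-2}$.
We use the weights
\[
\omega_s=\frac{h_s^{-1}}{H_1}+\frac{h_s^{-2}}{H_2},
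\]
whose sum is $2$.
Since $H_1\le8k$, we obtain
\[
\sum_{s\in R'}\frac{\delta_s}{h_s}\le2\theta H_1\le\frac12,
\qquad
\sum_{s\in R'}\frac{\delta_s}{h_s^2}\le2\theta H_2 .
\]
The new value of $g_s$ is $h_s-\delta_s\ge h_s/2>0$, and
\[
\sum_{s\in R'}\frac1{h_s-\delta_s}
\le\sum_{s\in R'}\Big(\frac1{h_s}+\frac{2\delta_s}{h_s^2}\Big)
\le\sum_{s\in R}\Big(\frac1{h_s}+\frac{4\theta}{h_s^2}\Big)
\le\sum_{s\in R}\frac1{g_s}.
\]
The last step uses $1/g_s-1/h_s=4\theta/(g_sh_s)$.
So~\eqref{equ:barrier} holds for $t+1$, and the flag reaches length $k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

Identify an image $X$ with the vector $(X,1)\in\R^{PN+1}$, and let $\iota$ denote the last coordinate.
A unit is then $\sigma\circ g$ for a linear functional $g$.
Translations act linearly and fix the last coordinate.
Let $O_s$ be the set of translates of $(X_s,1)$.
By aperiodicity, $O_1,\dots,O_S$ form a configuration, and
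\[
A_s(f)=\sum_{x\in O_s}c(x)f(x)
\]
for certain nonzero complex numbers $c(x)$.
We first treat one batch.

\begin{lemma}\label{lem:batch}
Let $R\subseteq\{1,\dots,S\}$, and take a transversal flag in the configuration $(O_s)_{s\in R}$.
There is a sum $f$ of six units such that $A_s(f)$ takes arbitrarily prescribed values on the classes visited by the flag, and $A_s(f)=0$ for all other $s\in R$.
\end{lemma}

\begin{proof}
Let the flag be $x_1,\dots,x_b$, with the classes numbered so that $x_t\in O_t$.
Put $Z=\bigcup_{s\in R}O_s$.
By Definition~\ref{def:flag}, $x_t\notin E_{t-1}$, so the flag is a basis of $E_b$.
The \emph{level} of a nonzero vector of $E_b$ is the index of its last nonzero coordinate in this basis.
Again by Definition~\ref{def:flag}, every vector of $O_s\cap E_b$ other than $x_s$ has level greater than $s$, and the unvisited classes do not meet $E_b$.

For signs $\epsilon_1,\dots,\epsilon_b\in\{\pm1\}$, let $H$ be the set of $x\in Z\cap E_b$ whose last nonzero coordinate has the sign $\epsilon_t$, where $t$ is the level of $x$.
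Put
\[
\rho_s=\sum_{x\in O_s\cap H}c(x)\,x\qquad(s=1,\dots,b).
\]
Then $\rho_s$ depends only on $\epsilon_s,\dots,\epsilon_b$, and changing $\epsilon_s$ from $-1$ to $1$ adds $c(x_s)x_s$ to it.
Let $\Delta_t$ be the determinant formed by the coordinates $t,\dots,b$ of $\rho_t,\dots,\rho_b$, and let $\Delta_{b+1}=1$.
It depends only on $\epsilon_t,\dots,\epsilon_b$, and its values for $\epsilon_t=1$ and $\epsilon_t=-1$ differ by $c(x_t)\Delta_{t+1}$.
So we can choose $\epsilon_b,\epsilon_{b-1},\dots,\epsilon_1$ in turn to make every $\Delta_t$ nonzero.

Now $\rho_1,\dots,\rho_b$ are independent over $\C$.
Choose a complex linear functional $\psi$ that takes the prescribed values on them.
The function $1_H\psi$ on $Z$ has $A_s(1_H\psi)=\psi(\rho_s)$ for $s\le b$, and it vanishes on the unvisited classes.
It remains to write it as a sum of six units on $Z$.

Let $h$ be a real linear functional with $h(x_t)=\epsilon_t\Lambda^t$.
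For large $\Lambda$, it is positive on $H$ and negative on $(Z\cap E_b)\setminus H$.
Let $h_0$ be a linear functional that vanishes on $E_b$ and at no point of the finite set $Z\setminus E_b$.
For small $\varepsilon>0$, the functionals $g_1=h_0+\varepsilon h$ and $g_2=h_0-\varepsilon\iota$ have no zero in $Z$, and
\[
1_H=1_{\{g_1>0\}}-1_{\{g_2>0\}}\qquad\text{on }Z .
\]
If $g$ has no zero in $Z$ and $\psi'$ is a real linear functional, then for small $\eta>0$,
\[
1_{\{g>0\}}\,\psi'=\frac{\sigma(g+\eta\psi')-\sigma(g)}{\eta}\qquad\text{on }Z .
\]
Apply this to the real and imaginary parts of $\psi$.
It takes three units for $g_1$ and three for $g_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
We use the Rado--Horn theorem~\cite{horn}: a finite set of vectors is a union of $q$ independent sets if each of its subsets $V$ satisfies $|V|\le q\dim\spn V$.

The class $O_s$ contains an independent set $J$ of size $m$.
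Each $T^M(J)$ is independent, and each vector of $O_s$ lies in $T^M(J)$ for exactly $m$ values of $M$.
So for $V\subseteq O_s$,
\[
m|V|=\sum_{M\in\Gamma}|V\cap T^M(J)|\le N\dim\spn V .
\]
Hence $O_s$ is a union of $q=\lceil N/m\rceil\le2N/m$ independent sets.

Start with $R_1=\{1,\dots,S\}$.
While $R_l$ is nonempty, apply Lemma~\ref{lem:flag} to its classes, and let $R_{l+1}$ consist of those that the flag does not visit.
Every flag is nonempty, and every flag but the last has length at least $m/4680$.
So the number of flags is $L\le\min\{S,\lceil4680S/m\rceil\}$.

Choose $f_L,f_{L-1},\dots,f_1$ in this order by Lemma~\ref{lem:batch}, so that
\[
A_s(f_l)=y_s-\sum_{j>l}A_s(f_j)\quad(s\in R_l\setminus R_{l+1}),
\qquad
A_s(f_l)=0\quad(s\in R_{l+1}).
\]
If $s\in R_l\setminus R_{l+1}$, then $A_s(f_j)=0$ for all $j<l$.
Thus $f=f_1+\dots+f_L$ has $A_s(f)=y_s$ for every $s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

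We use the fact that $a$ linear forms in $p$ variables have at most $(2a+1)^p$ sign vectors in $\{-,0,+\}^a$.
Indeed, adding one form at a time shows that the maximal number $u(a,p)$ satisfies $u(a,p)\le u(a-1,p)+2u(a-1,p-1)$, and the bound follows by induction.

A restorer has at least one channel, so assume $S\ge3$.
Put $k=\lfloor S/3\rfloor$ and $J=S^2N^2$.
The \emph{blocks} are the $J$ disjoint intervals $[3c+1,3c+3]$ for $c=0,\dots,J-1$.

On the input $tY$, the neurons of a channel $(w,b)$ receive the values
\[
t\,\big(w\cdot T^{-M}(Y)\big)+b,\qquad M\in\Gamma .
\]
The channel \emph{cuts} a block if one of these $N$ affine functions of $t$ has strictly opposite signs at the two endpoints.
A channel cuts at most $N$ blocks.
The vector $(w\cdot T^{-M}(Y))_M$ ranges over a space of dimension $m$.
So the set of blocks cut by a channel is determined by the signs of $2NJ$ linear forms in $m+1$ variables.
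Over all $(w,b)$, at most $(4NJ+1)^{m+1}\le(5S^2N^3)^{m+1}$ such sets occur.

Select $k$ distinct blocks uniformly at random, and let $n=3(m+1)$.
A fixed set of at most $N$ blocks contains $n$ selected blocks with probability at most
\[
\binom Nn\Big(\frac kJ\Big)^n\le\Big(\frac1{3SN}\Big)^n=(27S^3N^3)^{-(m+1)} .
\]
By the union bound, there is a selection for which \emph{every} channel cuts at most $3m+2$ selected blocks.
Fix this selection, and fix $M_0\ne\zero$.
For each selected block, put into the dataset the three images
\begin{equation}\label{equ:triple}
(3c+1)\,Y,\qquad(3c+2)\,T^{M_0}(Y),\qquad(3c+3)\,Y .
\end{equation}
Add $(3J+1)Y$ and $(3J+2)Y$ as needed to reach $S$ images.
The images are aperiodic and have distinct norms, so the dataset is aperiodic.

Let $F$ be a restorer with $K$ channels, and put
\[
\phi(t)=\widetilde F(tY)[\zero]-\widetilde F(tY)[-M_0].
\]
On a selected block, $\phi$ is positive at both endpoints.
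At the midpoint $t=3c+2$, equivariance shows that the strict maximum of $\widetilde F(tY)$ is at $-M_0$, so $\phi$ is negative there.
Hence $\phi$ is not affine on the block.
If no channel cut the block, every hidden neuron would be affine on it, and so would $\phi$.
Thus every selected block is cut, and
\[
K\ge\frac{\lfloor S/3\rfloor}{3m+2}\ge\frac{S/5}{5m}.
\]
This proves the theorem.

For the lower bound in Corollary~\ref{cor:invariant}, give the images in~\eqref{equ:triple} the labels $1,-1,1$.
If an invariant network fits these labels, its output on $tY$ is not affine on any selected block, and the same count applies.
\qed

\section{Proof of Theorem~\ref{thm:binary}}\label{app:binary}

Let $X$ be a uniformly random binary image.
Flipping one fixed pixel changes every Fourier coefficient, so each coefficient vanishes with probability at most $1/2$.
Thus the expected rank is at least $N/2$.
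Since the rank is at most $N$, it is at least $N/4$ with probability at least $1/3$.
A nonzero translation fixes at most $2^{N/2}$ binary images, and $N2^{N/2}\le2^N/12$.
So there are at least $2^N/4$ aperiodic binary images of rank at least $N/4$.
We can therefore pick $Z_1,\dots,Z_S$ among them, none a translate of another.

Each of the $N^S$ datasets $\{T^{M_1}(Z_1),\dots,T^{M_S}(Z_S)\}$ is aperiodic.
Suppose that all of them have restorers with $K$ channels.
For such a restorer, the strict maximum of $\widetilde F(Z_s)$ is at $-M_s$.
So, as the parameters vary, the comparisons
\begin{equation}\label{equ:compare}
\widetilde F(Z_s)[I]-\widetilde F(Z_s)[I']>0\qquad(1\le s\le S,\ I,I'\in\Gamma)
\end{equation}
have at least $N^S$ patterns of outcomes.

On $Z_1,\dots,Z_S$, the neurons of one channel receive $SN$ linear forms in $N+1$ parameters.
So the hidden layer has at most $(2SN+1)^{K(N+1)}\le(SN)^{4KN}$ sign vectors.
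Once a sign vector is fixed, the left sides of~\eqref{equ:compare} are $a=SN^2$ polynomials of degree at most $2$ in $p=K(2N+1)\le3KN$ parameters.

By Warren's bound~\cite[Lemma 17]{bhlm}, $a\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $2(2eaD/p)^p$ patterns of positivity.
For $a<p$ there are at most $2^p$ patterns.
In both cases, our polynomials have at most $(8ea)^p\le(SN^3)^{3KN}\le(SN)^{9KN}$ patterns.
Therefore $N^S\le(SN)^{13KN}$, which is the claimed bound.
\qed

\end{document}
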